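# Decentralized Real-Time Iterations with One ADMM Step and without Optimal Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article strengthens the stability guarantee for the decentralized Real-Time Iteration (RTI) scheme of Stomberg, Engelmann, Diehl, and Faulwasser. We consider input-constrained networks with a stabilizing terminal penalty and a Hamiltonian that is strongly convex in the input. For a large penalty parameter and all sufficiently small sampling and shooting intervals, one SQP step with one ADMM iteration per sample yields exponential stability. The optimizer may start from any input guess whose cost lies below the level certified by the terminal penalty. No second-order sufficient condition, strict complementarity, or proximity to a minimizer is needed, and Gauss–Newton Hessians are allowed. The tuning thresholds and the decay rate do not depend on the number of shooting nodes or subsystems. We also obtain input-to-state stability, a closed-loop cost bound, and, through tightening, satisfaction of non-convex state constraints. A counterexample shows that the convexity condition cannot be omitted.

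## I. Introduction

In cooperative distributed Nonlinear Model Predictive Control (NMPC), the subsystems of a network work on one common Optimal Control Problem (OCP). Every optimizer iteration costs an exchange of messages, and few exchanges fit into a sampling interval. A stability proof must therefore deal with iterates that are neither optimal nor consistent between neighbors.

RTI schemes spread the optimization over time [3]. Stomberg et al. [1] decentralize this idea by means of decentralized Sequential Quadratic Programming (dSQP) [2], which applies the Alternating Direction Method of Multipliers (ADMM) to each Quadratic Program (QP). Their main result [1, Thm. 2] proves local exponential stability under the following requirements.

- The optimizer starts near a *global* minimizer.
- This minimizer satisfies strict complementarity, linear independence of the active constraints, and a strengthened second-order condition.
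- The Hessian is exact, and the shooting interval equals the sampling interval.
- The number of ADMM iterations exceeds a threshold, which is estimated as 24007 in their example.
- The sampling interval lies below a bound whose constants themselves depend on that interval.

Guarantees without a global minimizer, for Gauss–Newton Hessians, and for coarser shooting grids are left open [1, Rem. 8, Sec. V-A, Rem. 12].

Tracking a regular OCP solution also underlies the centralized analyses [4]–[6] and the distributed scheme [7]. Distinct shooting and sampling intervals are studied under strong regularity in [8], and linear convergence of ADMM is assumed in [9]. The sensitivity-based schemes [10], [11] need a short horizon and sufficiently many iterations. The most recent of them [11] tolerates asynchrony, but it assumes a coercivity condition and an initialization near the optimal trajectory.

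Suboptimal MPC avoids optimality by shifting a feasible trajectory and then reducing its cost [12]–[14]. This argument does not cover the scheme of [1], whose iterates are infeasible, unshifted, and not monotone in the cost. Stability at approximate stationary points is proved in [15] for centralized unconstrained problems under matching conditions. Other ADMM variants converge for static problems with non-convex constraints [16], [17].

This article makes three contributions.

1. We show that the OCP cost satisfies a Lyapunov inequality at every approximately stationary input in a sublevel set.
2. We construct a merit function that dSQP decreases on an entire sublevel set, even with one inner iteration.
3. We combine both results into a stability theorem for the unmodified scheme. It dispenses with the first four requirements above and replaces the fifth by a fixed threshold.

The proofs draw on several known ideas. Constancy of the Hamiltonian along extremals is classical [18]. Moreau envelopes serve as potential functions in [19], whose comparison argument we adapt, and in the proximal ADMM of [20]. Lemma 6 is a perturbed form of the standard ADMM inequality [21]. Scaling the terminal penalty in place of a terminal constraint is due to [22].

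Section II introduces the OCP, and Section III studies its stationary points. Section IV analyzes dSQP. Section V contains the main theorem, and Section VI gives two examples.

*Notation:* We write $|\cdot|$ for Euclidean and spectral norms. For sequences on a grid of width $h$, we set $\langle z,z'\rangle\doteq h\sum_j z_j^\top z_j'$, $\|z\|^2\doteq\langle z,z\rangle$, and $\|z\|_\infty\doteq\max_j|z_j|$. The letters $C$ and $c$ denote positive constants that may change between lines. They depend **only** on the numbers $K,m,T,\bar V,l_{\max}$ introduced below. The same holds for the constants in $O(\cdot)$ and for the thresholds meant by "small".

## II. Problem Statement

Consider $S$ subsystems with states $x_i$ and inputs $u_i\in\mathbb U_i$, where each $\mathbb U_i$ is a compact convex polytope containing zero. With stacked variables and $\mathbb U\doteq\prod_i\mathbb U_i$, the plant is
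$$\dot x=f^{\rm c}(x,u)+\omega(t),\qquad |\omega(t)|\le\bar\omega\le1.\tag{1}$$
The input is held constant over sampling intervals of length $\delta$.

Subsystem $i$ stores copies $v_i$ of the states of its in-neighbors. It knows a model $f_i(x_i,u_i,v_i)$, a stage cost $\ell_i(x_i,u_i,v_i)$, and a terminal penalty $V_{{\rm f},i}(x_i)$. The copies are consistent if $v=Ax$, where $A$ is a selection matrix. Let $\hat f\doteq(f_i)_i$ with Jacobian $F$, let $\hat\ell\doteq\sum_i\ell_i$ and $V_{\rm f}\doteq\sum_iV_{{\rm f},i}$, and put
$$f(x,u)\doteq\hat f(x,u,Ax),\qquad \ell(x,u)\doteq\hat\ell(x,u,Ax).$$

For a horizon $T$ and a shooting interval $h=T/N\le1$, the OCP minimizes
$$J(x,\mathbf u)\doteq h\sum_{j=0}^{N-1}\ell(\xi_j,u_j)+V_{\rm f}(\xi_N),\qquad \xi_{j+1}=\xi_j+hf(\xi_j,u_j),\quad\xi_0=x,\tag{2}$$
over $\mathbf u\in\mathbb U^N$. Here $f_i$ is the increment function of a one-step integrator, such as an Euler or Runge–Kutta method, and may depend on $h$. Dividing $J$ by $h$ gives the scaling used in [1]. State constraints are treated in Section V-A.

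**Assumption 1 (Problem data).** There are constants $K\ge1\ge m>0$ such that the following holds for inputs in $\mathbb U$.

1. Each subsystem has at most $K$ out-neighbors, so that $|A|^2\le K$.
2. The functions $f_i,\ell_i,V_{{\rm f},i}$ have $K$-Lipschitz first derivatives, and $|F|\le K$.
3. The functions $f_i,\ell_i,\nabla\ell_i,V_{{\rm f},i},\nabla V_{{\rm f},i}$ vanish at zero. Moreover, $V_{\rm f}\ge0$ and $\ell(x,u)\ge m(|x|^2+|u|^2)$.
4. The function $f^{\rm c}$ is locally Lipschitz, and $|f^{\rm c}(x,u)-f(x,u)|\le Kh(|x|+|u|)$. □

Since $\hat f$, $\hat\ell$, and $V_{\rm f}$ are separable, their derivatives are $K$-Lipschitz for every $S$. Corollary 1 removes the need for global bounds for control-affine plants.

## III. Centralized NMPC at Stationary Points

Given $(x,\mathbf u)$, define the lifted trajectory by $\zeta_j\doteq(\xi_j,u_j,A\xi_j)$ for $j<N$ and $\zeta_N\doteq\xi_N$. Superscripts $x,u,v$ select components. The costates $\lambda$ are given by
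$$g_j\doteq\nabla\hat\ell(\zeta_j)+F(\zeta_j)^\top\lambda_{j+1},\qquad \lambda_j=\lambda_{j+1}+h(g_j^x+A^\top g_j^v),\qquad\lambda_N=\nabla V_{\rm f}(\xi_N).\tag{3}$$
The associated consensus multipliers are $\Gamma_j\doteq(A^\top g_j^v,0,-g_j^v)$ and $\Gamma_N\doteq0$.

**Lemma 1 (Trajectory bounds).** Let Assumption 1 hold. Then $\nabla_xJ=\lambda_0$, $\nabla_{\mathbf u}J=g^u$, and
$$\|\xi\|_\infty+\|\lambda\|_\infty+\|\zeta\|+\|g\|+\|\Gamma\|\le C\sqrt J,\qquad \sqrt J\le C(|x|+\|\mathbf u\|).$$
On the set $|x|+\|\mathbf u\|\le R$, the maps $\xi,\lambda$ are $C(1+R)$-Lipschitz with values measured in $\|\cdot\|_\infty$. The same holds for $\zeta,g,\Gamma$ with values measured in $\|\cdot\|$. □

*Proof.* The gradient formulas follow from the chain rule. The lower bound on $\ell$ gives $h\sum_{j<N}|\zeta_j|^2\le CJ$. Hence $\min_j|\xi_j|$ and $\sum_j|\xi_{j+1}-\xi_j|$ are at most $C\sqrt J$, which bounds $\xi$ and $\zeta$. The other claims follow from the discrete Gronwall inequality, applied forward to (2) and backward to (3). For the difference of two trajectories, the forcing term in (3) is $O((1+\|\lambda\|_\infty)|\zeta_j-\zeta_j'|)$. ∎

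For $q=(x,\lambda)$, define the Hamiltonian, its minimum, and the gap between them:
$$\mathcal H(q,u)\doteq\ell(x,u)+\lambda^\top f(x,u),\qquad\mathcal H^\star(q)\doteq\min_{u\in\mathbb U}\mathcal H(q,u),\qquad\alpha(q,u)\doteq\mathcal H(q,u)-\mathcal H^\star(q).$$
Fix a level $\bar V>0$ and let $\Lambda\doteq\sup\{\|\lambda(x,\mathbf u)\|_\infty: J(x,\mathbf u)\le\bar V\}$. By Lemma 1, $\Lambda\le C$.

**Assumption 2 (OCP design).**

1. *Terminal decrease:* $\mathcal H^\star(x,\nabla V_{\rm f}(x))\le-m|x|^2$ whenever $V_{\rm f}(x)\le\bar V$.
2. *Legendre condition:* $\mathcal H(q,\cdot)$ is $m$-strongly convex on $\mathbb U$ for all $q\in\mathcal Q\doteq\{(x,\lambda):|\lambda|\le\Lambda+m\}$. □

**Remark 1 (Validity of Assumption 2).** Part 1 is the usual local control Lyapunov condition, with a margin that any scaling of $V_{\rm f}$ by a factor above one provides. For part 2, let $\ell$ be strongly convex in $u$. If $f$ is affine in $u$, the condition holds at every level. For general $f$, it holds if $m$ and $\bar V$ are sufficiently small, because $\nabla_u(\lambda^\top f)$ is $K|\lambda|$-Lipschitz in $u$. The function $J$ may still have saddle points and several local minimizers. □

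**Lemma 2 (Minimized Hamiltonian).** Let Assumptions 1 and 2 hold. On $\mathcal Q$, the minimizer $\kappa(q)$ of $\mathcal H(q,\cdot)$ and the gradient $\nabla\mathcal H^\star(q)=\nabla_q\mathcal H(q,\kappa(q))$ are $C$-Lipschitz and vanish at zero. For $q,q'\in\mathcal Q$ and $u\in\mathbb U$,
$$\tfrac m2|u-\kappa(q)|^2\le\alpha(q,u)\le C(|q|^2+|u|^2),\tag{4}$$
$$\alpha(q',u)\le\alpha(q,u)+C\sqrt{\alpha(q,u)}\,|q'-q|+C|q'-q|^2.\tag{5}$$

*Proof.* The gradient $\nabla\mathcal H$ is $C$-Lipschitz on $\mathcal Q\times\mathbb U$ and vanishes at zero. Strong convexity makes $\kappa$ Lipschitz with $\kappa(0)=0$, and Danskin's theorem gives the formula for $\nabla\mathcal H^\star$. These facts imply (4). They also show that $\nabla_q\alpha$ is $C$-Lipschitz and that $|\nabla_q\alpha(q,u)|\le C|u-\kappa(q)|$. A Taylor expansion and (4) then give (5). ∎

**Definition 1 (Approximate stationarity).** An input $\mathbf u\in\mathbb U^N$ is *$\eta$-stationary* at $x$ if $\langle\nabla_{\mathbf u}J(x,\mathbf u),\mathbf u'-\mathbf u\rangle\ge-\eta\|\mathbf u'-\mathbf u\|$ for all $\mathbf u'\in\mathbb U^N$. □

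If $\mathbf u$ is frozen while $x$ follows the model, then $J$ changes at the rate $\lambda_0^\top f=\mathcal H-\ell$. The next lemma therefore takes the place of the Lyapunov assumption on the value function in [1].

**Lemma 3 (Decrease at stationary points).** Let Assumptions 1 and 2 hold and let $h$ be small. If $J(x,\mathbf u)\le\bar V$ and $\mathbf u$ is $\eta$-stationary at $x$, then
$$\mathcal H^\star(x,\lambda_0)\le-cJ(x,\mathbf u)+C\eta^2.\tag{6}$$

*Proof.* Put $\kappa_j\doteq\kappa(\xi_j,\lambda_{j+1})$ and $r_j\doteq|u_j-\kappa_j|$. Strong convexity gives $(g_j^u)^\top(u_j-\kappa_j)\ge mr_j^2$. Choosing $\mathbf u'=(\kappa_j)_j$ in Definition 1 yields $\|r\|\le\eta/m$.

Let $q_j\doteq(\xi_j,\lambda_j)$ and $Q\doteq\|q\|_\infty$. Since $|u_j|\le r_j+C(|q_j|+|q_{j+1}|)$, we have
$$|q_{j+1}-q_j|\le Ch(|q_j|+|q_{j+1}|+r_j).$$
A backward Gronwall argument gives $Q\le C(|\xi_N|+\eta)$. Lemma 1 gives $J\le C(Q^2+\eta^2)$.

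By (2), (3), and Lemma 2,
$$q_{j+1}-q_j=h\big(\nabla_\lambda\mathcal H^\star,-\nabla_x\mathcal H^\star\big)(q_j)+h\,O(r_j+hQ).$$
The first term on the right is orthogonal to $\nabla\mathcal H^\star(q_j)$. Therefore
$$|\mathcal H^\star(q_{j+1})-\mathcal H^\star(q_j)|\le ChQ(r_j+hQ)+Ch^2(Q+r_j)^2.$$
Because $V_{\rm f}(\xi_N)\le J\le\bar V$, we also have $\mathcal H^\star(q_N)\le-m|\xi_N|^2\le-cQ^2+C\eta^2$. Summation over $j$ gives
$$\mathcal H^\star(q_0)\le-cQ^2+C(Q\eta+hQ^2+\eta^2).$$
For small $h$, Young's inequality and the bound on $J$ prove (6). ∎

## IV. Decentralized Sequential Quadratic Programming

We first restate dSQP [1], [2]. Its primal variable $z$ has nodes $z_j=(z_j^x,z_j^u,z_j^v)$ for $j<N$ and $z_N=z_N^x$. The consensus subspace and its orthogonal complement are
$$\mathbb E\doteq\{z:z_j^v=Az_j^x\ \ \forall j<N\},\qquad\mathbb E^\perp=\{\gamma:\gamma_j=(-A^\top\gamma_j^v,0,\gamma_j^v)\ \ \forall j<N,\ \gamma_N=0\}.$$
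Thus $\zeta\in\mathbb E$ and $\Gamma\in\mathbb E^\perp$. The orthogonal projection $\Pi$ onto $\mathbb E$ averages each state with its copies, node by node. We write $\Pi^\perp\doteq I-\Pi$.

Let $\rho$ be the ADMM penalty parameter and $\varepsilon\doteq1/\rho$. An *optimizer state* is a pair $w=(z,\varepsilon\gamma)$ with $z\in\mathbb E$, $z^u\in\mathbb U^N$, and $\gamma\in\mathbb E^\perp$.

Given $w$ and a measurement $x^+$, an outer iteration chooses symmetric matrices $H_0,\dots,H_N$ that are block diagonal over the subsystems. It forms
$$\begin{aligned}J^{\rm QP}(y)\doteq{}&h\sum_{j<N}\big(\nabla\hat\ell(z_j)+\tfrac12H_j(y_j-z_j)\big)^\top(y_j-z_j)\\&+\big(\nabla V_{\rm f}(z_N)+\tfrac12H_N(y_N-z_N)\big)^\top(y_N-z_N),\\ \mathbb Z\doteq{}&\big\{y:\ y_0^x=x^+,\ \ y_{j+1}^x=y_j^x+h\hat f(z_j)+hF(z_j)(y_j-z_j),\ \ y_j^u\in\mathbb U\ \ \forall j<N\big\}.\end{aligned}$$
Starting from $w^0=w$, it performs $L\doteq l_{\max}\ge1$ ADMM iterations
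$$\begin{aligned}y^{l+1}&=\operatorname*{argmin}_{y\in\mathbb Z}\ J^{\rm QP}(y)+\langle\gamma^l,y-z^l\rangle+\tfrac\rho2\|y-z^l\|^2,\\ z^{l+1}&=\Pi y^{l+1},\qquad\gamma^{l+1}=\gamma^l+\rho\,\Pi^\perp y^{l+1},\end{aligned}\tag{7}$$
and returns $w^+\doteq w^L$. The minimization splits into subsystem QPs, and only $\Pi$ requires communication. The remaining multipliers influence later iterations only through the choice of $H_j$.

We describe the tuning by one small parameter $\vartheta\in(0,1)$:
$$h\le\vartheta,\qquad\rho\ge\vartheta^{-8},\qquad\delta\le\vartheta^3/\rho,\qquad|H_j|\le\vartheta^2\rho\quad\forall j.\tag{8}$$

The optimizer state that is consistent with $(x,\mathbf u)$ is $\sigma(x,\mathbf u)\doteq(\zeta,\varepsilon\Gamma)$. Given $(x,w)$, set $\mathbf u\doteq z^u$, evaluate $\xi,\lambda,\sigma$ at $(x,\mathbf u)$, and define the nodewise errors
$$e_j\doteq|w_j-\sigma_j|,\qquad\alpha_j\doteq\alpha((\xi_j,\lambda_{j+1}),u_j),\qquad b\doteq e_N,\qquad P\doteq\max_{j<N}\,(e_j^2+\varepsilon\alpha_j).$$
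Our merit function is
$$\Psi(x,w)\doteq\min_{\bar{\mathbf u}\in\mathbb U^N}\Big\{J(x,\bar{\mathbf u})+\frac{\vartheta\rho}2\|w-\sigma(x,\bar{\mathbf u})\|^2\Big\}+\frac{\vartheta^2\rho}2(b^2+P).\tag{9}$$
The first part is an envelope of the OCP cost. The second controls individual nodes, which the norm $\|\cdot\|$ cannot do as $h\to0$. This is needed because only the first input reaches the plant. The controller never evaluates $\Psi$.

For the rest of this section, let Assumptions 1 and 2 and the tuning (8) hold with small $\vartheta$. Consider one outer iteration with
$$\Psi(x,w)\le\bar V,\qquad X\doteq|x^+-x|\le\sqrt\varepsilon.$$
Fix a minimizer $\bar{\mathbf u}$ in (9) and put $d\doteq\|w-\sigma(x,\bar{\mathbf u})\|$. Then $J(x,\bar{\mathbf u})\le\bar V$, $\|\mathbf u-\bar{\mathbf u}\|\le d$, and
$$\varepsilon+d+b+\sqrt P+X\le C\sqrt\varepsilon/\vartheta\le\vartheta^2.\tag{10}$$
By (7) and orthogonality, $\Delta_l\doteq\|w^{l+1}-w^l\|$ equals $\|y^{l+1}-z^l\|$. We abbreviate
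$$D\doteq\sum_{l<L}\Delta_l,\qquad B\doteq D+X+\vartheta^2b,\qquad E\doteq D+X+b+d.$$

### A. Inner Iterations

**Lemma 4 (Well-posedness).** Each QP in (7) is feasible and strongly convex on $\mathbb Z$, and $\|w^l\|\le C$ for all $l\le L$. □

*Proof.* By (10) and Lemma 1, the quantities $|x^+|$, $\|w\|$, and $|z_N|$ are at most $C$. Summing the linearized dynamics gives $|y_N|\le C(1+\|y\|)$ and $|y_N-y_N'|\le C\|y-y'\|$ for $y,y'\in\mathbb Z$.

Up to a constant, $\varepsilon$ times the objective equals $\varepsilon J^{\rm QP}(y)+\frac12\|y-z^l+\varepsilon\gamma^l\|^2$. On $\mathbb Z$, the first term has curvature at least $-C\vartheta^2$ and absolute value at most $C\vartheta^2(1+\|y\|^2)$. This proves strong convexity.

The point of $\mathbb Z$ with zero inputs and zero copies has norm at most $C$. Comparing objective values with this point gives $\|y^{l+1}\|\le C(1+\|w^l\|)$. Induction over $l$ completes the proof. ∎

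Consequently, Lemma 1 applies below with $R\le C$. Fix $l$ and write $y\doteq y^{l+1}$ and $\mathbf u'\doteq y^u$. Let $\nu$ be the multipliers of the dynamics, and set
$$G_j\doteq\nabla\hat\ell(z_j)+H_j(y_j-z_j)+F(z_j)^\top\nu_{j+1}+\gamma_j^l+\rho(y_j-z_j^l).$$
The optimality conditions of the QP are
$$\begin{gathered}\nu_j=\nu_{j+1}+hG_j^x,\qquad G_j^v=0,\qquad(G_j^u)^\top(u-u_j')\ge0\quad\forall u\in\mathbb U,\\ \nu_N=\nabla V_{\rm f}(z_N)+H_N(y_N-z_N)+h\rho(y_N-z_N^l).\end{gathered}\tag{11}$$

**Lemma 5 (Error bound).** For every $l<L$,
$$\|y^x-\xi(x^+,\mathbf u')\|_\infty\le CD,\tag{12}$$
$$\|w-\sigma(x,\mathbf u')\|+\|y^x-\xi(x,\mathbf u)\|_\infty+\varepsilon\|\nu-\lambda(x,\mathbf u)\|_\infty\le CB.\tag{13}$$

*Proof.* Primes denote evaluation at $(x^+,\mathbf u')$. We treat (a) the primal and (b) the dual variables.

(a) We have $\|y-z\|\le D$. Since $z\in\mathbb E$,
$$\hat f(z_j)+F(z_j)(y_j-z_j)=f(y_j^x,u_j')+O(|y_j-z_j|).$$
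Gronwall's inequality gives (12), and hence $\|z-\zeta'\|\le CD$. By Lemma 1, both $|z_N-\xi_N'|$ and $|y_N-z_N|$ are at most $b+C(D+X)$.

(b) Write $G_j-g_j'=\gamma_j^l+F(z_j)^\top(\nu_{j+1}-\lambda_{j+1}')+R_j$. By (a), $\varepsilon\|R\|\le CD$. The terminal condition in (11), together with $\varepsilon\le\vartheta^2$ and $\varepsilon|H_N|\le\vartheta^2$, gives $\varepsilon|\nu_N-\lambda_N'|\le CB$.

Since $G_j^v=0$, we have $\nu_j=\nu_{j+1}+h(G_j^x+A^\top G_j^v)$. The multiplier $\gamma^l\in\mathbb E^\perp$ cancels in this expression. Subtracting (3) and applying Gronwall's inequality yields $\varepsilon\|\nu-\lambda'\|_\infty\le CB$.

The equation $G^v=0$ now gives $\varepsilon\|(\gamma^l-\Gamma')^v\|\le CB$. As $\gamma^l-\Gamma'\in\mathbb E^\perp$, the same bound holds for the whole vector. With $\|w^l-w\|\le D$, we obtain $\|w-\sigma'\|\le CB$. Finally, replacing $(x^+,\mathbf u')$ by $(x,\mathbf u')$ or $(x,\mathbf u)$ changes each term by at most $C(X+D)$. ∎

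**Lemma 6 (Perturbed ADMM inequality).** With $\bar\sigma\doteq\sigma(x^+,\bar{\mathbf u})$,
$$\|w^{l+1}-\bar\sigma\|^2\le\|w^l-\bar\sigma\|^2-\Delta_l^2-2\varepsilon\big(J(x^+,\mathbf u')-J(x^+,\bar{\mathbf u})\big)+C\vartheta^2E^2.\tag{14}$$
Moreover, $E\le C\sqrt\varepsilon/\vartheta$. □

*Proof.* Bars denote evaluation at $(x^+,\bar{\mathbf u})$. Put $p\doteq y-\bar\zeta$, $\mu\doteq\nu-\bar\lambda$, and $M\doteq\gamma^l+\rho(y-z^l)-\bar\Gamma$. From (7),
$$z^{l+1}-\bar\zeta=\Pi p,\qquad\varepsilon(\gamma^{l+1}-\gamma^l)=\Pi^\perp p,\qquad M=\rho(z^{l+1}-z^l)+\gamma^{l+1}-\bar\Gamma.$$
It follows that
$$\|w^{l+1}-\bar\sigma\|^2-\|w^l-\bar\sigma\|^2+\Delta_l^2=2\langle w^{l+1}-w^l,w^{l+1}-\bar\sigma\rangle=2\varepsilon\langle M,p\rangle.$$

By Lemmas 1 and 5, each of $\|p\|$, $|p_N|$, $|z_N-\bar\xi_N|$, and $\varepsilon\|\mu\|_\infty$ is at most $CE$. Also, $\|z-\bar\zeta\|\le C(d+X)$. Equations (3) and (11) give
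$$M_j=\Big(\frac{\mu_j-\mu_{j+1}}h,\ G_j^u-\bar g_j^u,\ 0\Big)-F(z_j)^\top\mu_{j+1}-\bar R_j\quad(j<N),\qquad hM_N=\mu_N-\bar R_N,$$
where
$$\begin{aligned}\bar R_j&=\nabla\hat\ell(z_j)-\nabla\hat\ell(\bar\zeta_j)+\big(F(z_j)-F(\bar\zeta_j)\big)^\top\bar\lambda_{j+1}+H_j(y_j-z_j),\\ \bar R_N&=\nabla V_{\rm f}(z_N)-\nabla V_{\rm f}(\bar\xi_N)+H_N(y_N-z_N).\end{aligned}$$
These remainders contribute $O(\vartheta^2E^2)$ to $\varepsilon\langle M,p\rangle$. Since $p_0^x=0$, summation by parts gives
$$\varepsilon\langle M,p\rangle=\varepsilon\sum_{j<N}\mu_{j+1}^\top\big(p_{j+1}^x-p_j^x-hF(z_j)p_j\big)+\varepsilon\langle G^u-\bar g^u,\mathbf u'-\bar{\mathbf u}\rangle+O(\vartheta^2E^2).$$
The bracket in the sum equals
$$h\big(\hat f(z_j)+F(z_j)(\bar\zeta_j-z_j)-\hat f(\bar\zeta_j)\big)=h\,O(|z_j-\bar\zeta_j|^2).$$
By (10), the first term is therefore at most $CE(d+X)^2\le C\vartheta^2E^2$. For the second term, (11) gives $\langle G^u,\mathbf u'-\bar{\mathbf u}\rangle\le0$, and Lemma 1 gives
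$$\langle\bar g^u,\mathbf u'-\bar{\mathbf u}\rangle\ge J(x^+,\mathbf u')-J(x^+,\bar{\mathbf u})-CE^2.$$
This proves (14).

Now sum (14) over $l$ and bound each cost difference by $CE$. The result is $D^2/L\le C(d+X)^2+C\varepsilon E+C\vartheta^2E^2$. For small $\vartheta$, this implies $E\le C(d+b+X+\varepsilon)$, and (10) gives the last claim. ∎

### B. Nodewise Convergence

A superscript $+$ on $e_j,\alpha_j,b,P$ denotes evaluation at $(x^+,w^+)$.

**Lemma 7 (Nodewise contraction).** We have $b^+\le CD$ and $P^+\le(1-c\varepsilon)P+CB^2$. Furthermore, $\|y^{l+1}-\zeta(x,\mathbf u)\|_\infty\le C(\sqrt P+B)$ for all $l<L$. □

*Proof.* The claims about node $N$ follow from (12) and (13). Fix $j<N$, evaluate $\zeta,\lambda,g,\Gamma$ at $(x,\mathbf u)$, and put $q\doteq(\xi_j,\lambda_{j+1})$. Let $q^+$ be the corresponding point for $(x^+,w^+)$. Then $|q^+-q|\le CB$. Both points lie in $\mathcal Q$, because their costates are within $CE\le m$ of $\lambda_{j+1}(x,\bar{\mathbf u})$.

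Let $u^l$ be the input component of $z_j^l$, and define
$$D_j\doteq\sum_l|y_j^{l+1}-z_j^l|,\qquad W^2\doteq\sum_l|u^{l+1}-u^l|^2,\qquad\pi\doteq\vartheta^2(e_j+D_j)+B.$$
By (13), every inner iteration satisfies
$$\varepsilon G_j=\varepsilon g_j+\varepsilon\gamma_j^l+y_j^{l+1}-z_j^l+O(\pi).\tag{15}$$
We analyze (a) the consensus variables and (b) the input, and then (c) combine the estimates.

(a) Let $s^l$ be the $(x,v)$-part of $z_j^l-\zeta_j-\varepsilon(\gamma_j^l-\Gamma_j)$. Orthogonality gives $|s^0|=e_j$. By (13), (15), and $G_j^v=0$, the $(x,v)$-part of $y_j^{l+1}-\zeta_j$ equals $(0,s^{l,v})+O(\pi)$. Hence (7) becomes
$$s^{l+1}=\Pi(0,s^{l,v})+\Pi^\perp(s^{l,x},0)+O(\pi),$$
where $\Pi$ now projects onto the graph of $A$.

With $a_s\doteq\sqrt{K/(1+K)}<1$, we have $|\Pi(0,v)|\le a_s|v|$ and $|\Pi^\perp(x,0)|\le a_s|x|$. The two projections are orthogonal to each other, so $|s^{l+1}|\le a_s|s^l|+C\pi$. It follows that $D_j\le C(e_j+W+\pi)$, and therefore
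$$\pi\le C\vartheta^2(e_j+W)+CB.\tag{16}$$
Passing from $(x,w)$ to $(x^+,w^+)$ moves $\xi_j$ by $O(B)$ and $\varepsilon\Gamma_j$ by $O(B+\varepsilon D_j)$. Thus $e_j^+\le a_se_j+C\pi$.

(b) We have $\varepsilon g_j^u=\varepsilon\nabla_u\mathcal H(q,u^{l+1})+O(\pi)$. By (11) and (15),
$$\big(\varepsilon\nabla_u\mathcal H(q,u^{l+1})+u^{l+1}-u^l+O(\pi)\big)^\top(u-u^{l+1})\ge0\qquad\forall u\in\mathbb U.$$
Insert first $u=u^l$ and then $u=\kappa(q)$. Convexity and (4) yield
$$\begin{aligned}\varepsilon\alpha(q,u^{l+1})&\le\varepsilon\alpha(q,u^l)-\tfrac12|u^{l+1}-u^l|^2+C\pi^2,\\ \varepsilon\sqrt{\alpha(q,u^{l+1})}&\le C(|u^{l+1}-u^l|+\pi).\end{aligned}$$
Sum the first inequality over $l$. Then pass from $q$ to $q^+$ by (5), using the second inequality and $B\le\pi$. This gives
$$\varepsilon\alpha_j^+\le\varepsilon\alpha_j-\tfrac14W^2+C\pi^2,\qquad\varepsilon^2\alpha_j^+\le C(W^2+\pi^2).$$

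(c) Let $P_j\doteq e_j^2+\varepsilon\alpha_j$. For small $\vartheta$, parts (a) and (b) and inequality (16) imply
$$P_j^+\le P_j-c(e_j^2+W^2)+CB^2,\qquad\varepsilon P_j^+\le C(e_j^2+W^2+B^2).$$
Adding a small multiple of the second inequality to the first gives $(1+c\varepsilon)P_j^+\le P_j+CB^2$. Maximizing over $j$ proves the bound on $P^+$. The first inequality also shows that $e_j+W\le C(\sqrt P+B)$. Hence $|y_j^{l+1}-\zeta_j|\le e_j+D_j\le C(\sqrt P+B)$. ∎

### C. Optimizer Descent with Limited Inner Iterations

**Theorem 1 (dSQP descent).** Let Assumptions 1 and 2 and the tuning (8) hold with small $\vartheta$. Suppose that $\Psi(x,w)\le\bar V$ and $X\le\sqrt\varepsilon$, and put $Z\doteq\rho^2(d^2+b^2)+\rho P$. Then one outer iteration satisfies
$$\Psi(x^+,w^+)\le\Psi(x,w)+J(x^+,\bar{\mathbf u})-J(x,\bar{\mathbf u})-c\vartheta^2\varepsilon Z+C\rho X^2.\tag{17}$$
In addition:

1. The input $\bar{\mathbf u}$ is $\eta$-stationary at $x$ with $\eta=C\vartheta\rho d$.
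2. At every node, the states and copies in $z$ and in all $y^{l+1}$ lie within $C\vartheta^3$ of those in $\zeta(x,\bar{\mathbf u})$.
3. All QP multipliers satisfy $\|\nu\|_\infty\le C\sqrt\rho/\vartheta$. □

*Proof.* Compare the minimizer $\bar{\mathbf u}$ in (9) with the input $\mathbf u'$ of any inner iteration. By (13),
$$2\varepsilon\big(J(x,\mathbf u')-J(x,\bar{\mathbf u})\big)\ge\vartheta\big(d^2-\|w-\sigma(x,\mathbf u')\|^2\big)\ge\vartheta d^2-C\vartheta B^2.$$
Replacing $x$ by $x^+$ changes the left side by at most $C\varepsilon X\|\mathbf u'-\bar{\mathbf u}\|\le C\vartheta^2E^2$.

Insert this into (14), sum over $l$, and add $\vartheta$ times the bounds on $(b^+)^2$ and $P^+$ from Lemma 7. We obtain
$$\begin{aligned}\|w^+-\bar\sigma\|^2+\vartheta\big((b^+)^2+P^+\big)\le{}&(d+CX)^2-\vartheta d^2-D^2/L\\&+\vartheta(1-c\varepsilon)P+C\vartheta B^2+C\vartheta^2E^2.\end{aligned}$$
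For small $\vartheta$, the last two terms are at most $D^2/L+\frac\vartheta4(d^2+b^2)+CX^2$. Also, $(d+CX)^2\le(1+\frac\vartheta4)d^2+CX^2/\vartheta$. The right side is thus at most
$$d^2+\vartheta(b^2+P)-\tfrac\vartheta2(d^2+b^2)-c\vartheta\varepsilon P+CX^2/\vartheta.$$
Multiply by $\vartheta\rho/2$ and use $\bar{\mathbf u}$ as a candidate in the definition of $\Psi(x^+,w^+)$. This gives (17).

Claim 1 follows from the minimality of $\bar{\mathbf u}$ along segments in $\mathbb U^N$, because $\sigma(x,\cdot)$ is $C$-Lipschitz near $\bar{\mathbf u}$. Claims 2 and 3 follow from (10), (13), Lemmas 1 and 7, and $B\le E\le C\sqrt\varepsilon/\vartheta$. ∎

**Remark 2 (Fixed initial state).** For $x^+=x$, summing (17) over the outer iterations $k$ gives $\sum_k\eta_k^2\le C\rho\bar V$. Thus dSQP approaches the stationary points from everywhere in the sublevel set. The convergence theorems in [1], [2] apply only near a regular minimizer. □

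## V. Decentralized Real-Time Iterations

The closed loop operates as in [1]. Let $x(n)$ and $w(n)$ be the plant and optimizer states at time $n\delta$. The first input $u_0$ in $w(n)$ is applied on $[n\delta,(n+1)\delta)$. Then $w(n+1)$ is computed by $k_{\max}\ge1$ outer iterations with measurement $x(n+1)$, starting from the unshifted $w(n)$. We write $\Psi_n\doteq\Psi(x(n),w(n))$ and
$$\Sigma\doteq\{(x,w):\Psi(x,w)\le\bar V\}.$$

**Theorem 2 (Decentralized RTI stability).** Let Assumptions 1 and 2 hold, and let $k_{\max},l_{\max}\ge1$ be arbitrary. There are positive constants $\bar\vartheta,a,C$, depending only on $K,m,T,\bar V,l_{\max}$, such that the following holds for every $\vartheta\le\bar\vartheta$ and every tuning (8).

1. *Input-to-state stability.* If $C\bar\omega^2\le a\bar V$, then $\Sigma$ is forward invariant, and on $\Sigma$
$$\Psi_{n+1}\le(1-a\delta)\Psi_n-\int_{n\delta}^{(n+1)\delta}\ell(x,u)\,dt+C\delta\bar\omega^2.\tag{18}$$

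2. *Exponential stability.* The set $\Sigma$ is a neighborhood of the origin in the space of plant and optimizer states. If $\bar\omega=0$ and $(x(0),w(0))\in\Sigma$, then $\int_0^\infty\ell\,dt\le\Psi_0$ and
$$|x(n)|^2+\|w(n)\|_\infty^2\le\frac{C\rho}{\vartheta^2}\,e^{-an\delta}\big(|x(0)|^2+\|w(0)\|_\infty^2\big).$$

3. *Region of attraction.* If $J(x,\mathbf u)\le\bar V$, then the initialization $w=(\zeta(x,\mathbf u),0)$ satisfies
$$\Psi(x,w)\le J(x,\mathbf u)+C\vartheta^2\big(J(x,\mathbf u)+\|\mathbf u\|_\infty^2\big).$$
In particular, $(x,w)\in\Sigma$ whenever the right side is at most $\bar V$.

4. *Stationarity in closed loop.* In the setting of part 2, there are inputs $\bar{\mathbf u}(n)$ that are $\eta_n$-stationary at $x(n)$, with
$$\|w(n)-\sigma(x(n),\bar{\mathbf u}(n))\|\le\eta_n,\qquad\delta\sum_{n\ge0}\eta_n^2\le C\delta\rho\,\Psi_0.\qquad\square$$

*Proof.* We (a) bound $\Psi$, (b) estimate the plant motion, (c) combine it with the optimizer descent, and (d) draw the conclusions. We keep the notation of Section IV and put $\bar J\doteq J(x,\bar{\mathbf u})$ and $\bar\lambda\doteq\lambda(x,\bar{\mathbf u})$.

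(a) The points $(\xi_j,\lambda_{j+1})$ of $(x,\mathbf u)$ belong to $\mathcal Q$ in each of three cases: if $J(x,\mathbf u)\le\bar V$, if $(x,w)$ is near zero, and, by (10), if $(x,w)\in\Sigma$. In these cases, Lemma 1 and (4) give
$$\|\zeta\|_\infty^2+\|\Gamma\|_\infty^2+\max_j\alpha_j\le C\big(J(x,\mathbf u)+\|\mathbf u\|_\infty^2\big).$$
Using $\mathbf u$ as a candidate in (9) shows that $\Psi\le C\rho(|x|^2+\|w\|_\infty^2)$. For $w=(\zeta,0)$, we have $w-\sigma=(0,-\varepsilon\Gamma)$, and the same candidate proves part 3.

Conversely, on $\Sigma$ we have $J(x,\mathbf u)\le C(\bar J+d^2)\le C\Psi$, $e_j^2\le2\Psi$, and $\alpha_j\le2\Psi/\vartheta^2$. Lemmas 1 and 2 give
$$|x|^2+|u_j|^2\le C(\bar J+d^2+\alpha_j).\tag{19}$$
Since $|w_j|\le e_j+|\sigma_j|$, we conclude that
$$c\vartheta^2(|x|^2+\|w\|_\infty^2)\le\Psi(x,w)\le C\rho(|x|^2+\|w\|_\infty^2)\quad\text{on }\Sigma.\tag{20}$$

(b) Let $(x,w)=(x(n),w(n))\in\Sigma$, $x^+=x(n+1)$, and $Y\doteq|x|+|u_0|$. The definition of $Z$, claim 1 of Theorem 1, and (19) imply
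$$\Psi_n\le\bar J+Z,\qquad d^2+\alpha_0\le Z,\qquad\eta^2\le C\vartheta^2Z,\qquad Y^2\le C(\bar J+Z).$$
During the sampling interval, the plant moves by at most $C\delta(Y+\bar\omega)$. By (20), $Y\le C/\vartheta$. The displacement is therefore at most $C\vartheta^2\varepsilon\le\sqrt\varepsilon$, and Theorem 1 applies. Assumption 1 further gives
$$x^+-x=\delta f(x,u_0)+\delta\,O\big((h+\delta)Y+\bar\omega\big),\qquad\int\ell\,dt\le\delta\ell(x,u_0)+C\delta^2(Y+\bar\omega)^2.$$
By Lemma 1, $J(x^+,\bar{\mathbf u})-\bar J\le\bar\lambda_0^\top(x^+-x)+CX^2$ and $|\bar\lambda_0|\le C\sqrt{\bar J}$. With (8), these bounds yield
$$J(x^+,\bar{\mathbf u})-\bar J+\int\ell\,dt+C\rho X^2\le\delta\,\mathcal H((x,\bar\lambda_0),u_0)+C\delta\Big(\vartheta(\bar J+Z)+\sqrt{\bar J}\,\bar\omega+\bar\omega^2\Big).\tag{21}$$

(c) Since $h|\zeta_0|\le\sqrt h\,\|\zeta\|$, equation (3) gives $|\bar\lambda_0-\bar\lambda_1|\le C\sqrt{h\bar J}$. Lemma 1 gives $|\bar\lambda_1-\lambda_1(x,\mathbf u)|\le Cd$. Apply Lemma 3 to $\bar{\mathbf u}$ and use (5):
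$$\begin{aligned}\mathcal H((x,\bar\lambda_0),u_0)&=\mathcal H^\star(x,\bar\lambda_0)+\alpha((x,\bar\lambda_0),u_0)\\&\le-c\bar J+C(\eta^2+\alpha_0+d^2+h\bar J)\\&\le-(c-C\vartheta)\bar J+CZ.\end{aligned}$$
Insert this into (21), apply Young's inequality to $\sqrt{\bar J}\,\bar\omega$, and use (17). After the first outer iteration,
$$\Psi(x^+,w^+)-\Psi_n+\int\ell\,dt\le-c\delta\bar J+C\delta Z-c\vartheta^2\varepsilon Z+C\delta\bar\omega^2.$$
By (8), $\vartheta^2\varepsilon\ge\delta/\vartheta$, so the optimizer descent dominates $C\delta Z$ for small $\vartheta$. Together with $\Psi_n\le\bar J+Z$, this gives a constant $a\in(0,1]$ such that
$$\Psi(x^+,w^+)\le(1-a\delta)\Psi_n-\int\ell\,dt-c\vartheta^2\varepsilon Z+C\delta\bar\omega^2.\tag{22}$$

(d) If $C\bar\omega^2\le a\bar V$, the right side of (22) is at most $\bar V$. The other $k_{\max}-1$ outer iterations have $X=0$, so by (17) they do not increase $\Psi$. This proves part 1. Part 2 follows from (18), (20), and the upper bound on $\Psi$ near zero in (a). Summing (22) over $n$ and using $d^2\le\eta^2\le C\vartheta^2Z$ proves part 4. ∎

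**Remark 3 (Sampling and shooting intervals).** Fix $\vartheta=\bar\vartheta$ and $\rho=\vartheta^{-8}$. If the assumptions hold with constants independent of $h$, then Theorem 2 covers every grid with $h=\delta\le\vartheta^{11}$, already for $k_{\max}=l_{\max}=1$. It also covers a fixed grid $h\le\vartheta$ with arbitrarily fast sampling. □

**Remark 4 (Active constraints).** In [1, Thm. 2], the primal-dual solution is continuous in $x$, strictly complementary on the whole level set, and zero at the origin. For each inequality constraint, the states with a positive multiplier and those with a positive slack then form two disjoint, relatively open sets that cover the level set. The origin belongs to the second set. Hence no inequality constraint is active at the OCP solution anywhere on the connected component of the origin. Theorem 2 permits input saturation and arbitrary changes of the active set. □

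**Remark 5 (Relation to [1]).** The hypotheses of the two theorems are not nested. The result in [1] assumes that the value function is a Lyapunov function, however this is achieved, and it permits any $\rho>0$. Theorem 2 uses a stabilizing terminal penalty, as does the design in [1, Sec. VI-A], and it needs the Legendre condition and a large $\rho$. Its constants come from Gronwall estimates and are too conservative to serve as tuning rules. Independence of $S$ refers to a fixed level $\bar V$ of the total cost. □

### A. Implementation Aspects

The tuning (8) admits every bounded Hessian approximation once $\rho$ is large. This includes the Gauss–Newton Hessian of a quadratic objective.

For twice differentiable data, it also admits the exact Hessian, even where that is indefinite. Initialize $\nu=0$. By claim 3 of Theorem 1 and induction,
$$|H_j|\le K(1+\|\nu\|_\infty)\le C\sqrt\rho/\vartheta\le\vartheta^2\rho.$$

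Next, consider coupled and possibly non-convex state constraints
$$\mathbb X\doteq\{x:\psi(x)\le0\},\qquad\psi(x)\doteq\big(\psi_i(x_i,v_i)\big)_i\ \text{ with }v=Ax.$$
Each $\psi_i$ is a vector of $C^2$ functions, one of which is $|x_i|^2-R^2$. The following result needs no global derivative bounds. Its constants depend on the given problem.

**Corollary 1 (State constraints).** Let the subsystem dynamics be $C^2$, affine in the input, and zero at the origin. Use the Euler model and let $\omega=0$. Let $\ell_i$ and $V_{{\rm f},i}$ be quadratic forms such that $\ell$ and $V_{\rm f}$ are positive definite. Suppose that, for some $\tau>0$ and $\varsigma\in(0,1)$,
$$\min_{u\in\mathbb U}\big\{\ell(x,u)+\nabla V_{\rm f}(x)^\top f(x,u)\big\}\le0\quad\text{and}\quad\psi(x)\le-\varsigma\qquad\text{whenever }V_{\rm f}(x)\le\tau.$$
Replace the terminal penalty and the stage costs by
$$\beta V_{\rm f}\qquad\text{and}\qquad\ell_i+\beta'\sum_k\max\{[\psi_i]_k+\varsigma,0\}^3.$$
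There are $\beta,\beta',\bar\vartheta>0$, independent of $N$, such that the following holds for every $\vartheta\le\bar\vartheta$ and every tuning (8). If a guess $(x,\mathbf u)$ satisfies
$$\psi(\xi_j)\le-\varsigma\quad\forall j,\qquad V_{\rm f}(\xi_N)\le(1-\varsigma)\tau,\tag{23}$$
then the closed loop started from $w=(\zeta(x,\mathbf u),0)$ converges exponentially to the origin, and the plant remains in $\mathbb X$ for all $t\ge0$. Adding the linearized state constraints at the nodes $j<N$ to the subsystem QPs changes no iterate. □

The proof is given in the Appendix. Every strictly feasible trajectory of the OCP with state constraints and terminal constraint $V_{\rm f}\le\tau$ satisfies (23) for a sufficiently small $\varsigma$.

## VI. Examples

### A. Exchange of Positions

Two planar agents obey $\dot x_i=u_i\in[-1,1]^2$. Their positions are $p_1=x_1+(1,0)$ and $p_2=x_2-(1,0)$, and they must satisfy $1-|p_1-p_2|^2\le0$. Choose
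$$\ell=|x|^2+|u|^2,\quad V_{\rm f}=|x|^2,\quad\tau=\tfrac1{16},\quad\varsigma=\tfrac12,\quad R=3,\quad T=4.$$
The input $u=-x$ verifies the terminal condition of Corollary 1. Let each agent start at the target of the other. A joint half turn along the unit circle at constant speed satisfies (23). Hence one ADMM iteration per sample accomplishes the exchange without collision.

At this initial state, the penalized OCP has at least two global minimizers. To see this, note that reflection in the first axis preserves the problem. By the Appendix, every minimizer satisfies the collision constraint at all nodes and ends in the terminal region. For small $h$, no trajectory on the axis can do both. The mirror image of a minimizer is therefore a different minimizer.

### B. Failure without the Legendre Condition

Consider one subsystem with the Euler model and
$$\dot x=u-u^3,\quad\mathbb U=[-1,1],\quad\ell=x^2+u^2,\quad V_{\rm f}=10x^2,\quad T=1,\quad\bar V=40.$$
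Assumption 1 holds. For $|x|\le2$, the input $u=-x/4$ gives $\ell+\nabla V_{\rm f}\,f\le(\frac{17}{16}-\frac{15}4)x^2$, so the terminal decrease condition holds as well.

Take $x=1$ and $u_0=1$, and choose the remaining inputs to minimize $J$. Since $|u-u^3|<0.4$, all predicted states lie in $[0.6,1.4]$. Thus $J<23$ and $\lambda_1\ge12$. It follows that $g_0^u=2-2\lambda_1<0$, so $\mathbf u$ is $0$-stationary.

For $w=(\zeta,0)$, the pair $y=\zeta$, $\nu=\lambda$ satisfies (11). The QP is strongly convex for small $\vartheta$, because that part of Lemma 4 does not use Assumption 2. Hence $w$ is a fixed point of dSQP. The plant is also at rest, since $u_0-u_0^3=0$. The closed loop stays at $x=1$ for every sampling interval and any number of iterations, although $J<\bar V$. Theorem 2 is therefore false without the Legendre condition.

## VII. Conclusion

Under a terminal decrease condition and a Legendre condition, decentralized real-time iterations stabilize the network without tracking a global minimizer. One ADMM iteration per sample suffices for all sufficiently fast sampling rates, and the admissible initializations are described by their cost. Sharp tuning constants, active hard state constraints, and asynchronous communication are not covered by this analysis.

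## Appendix: Proof of Corollary 1

We (a) truncate the data, (b) choose $\beta$, (c) choose $\beta'$, and (d) show that the truncation has no effect.

(a) Let $\chi_i(x_i,v_i)\in[0,1]$ be smooth and compactly supported. Let it equal one wherever all subsystem states among its arguments have norm at most $R+1$. Replace $f_i$ by $\chi_if_i$ in the plant and in the model. Replace $\psi_i$ by $\chi_i\psi_i+1-\chi_i$, componentwise. This changes neither $\mathbb X$ nor condition (23). The modified data satisfy Assumption 1 and the Legendre condition with constants independent of $N$.

(b) Let $\beta\ge2$ and $\bar V\doteq\beta\tau$. On $\{V_{\rm f}\le\tau\}$, the added stage cost vanishes and some input gives $\ell+\beta\nabla V_{\rm f}^\top f\le-\ell$. Hence the terminal decrease condition holds. For large $\beta$, every guess satisfying (23) has
$$J\le T\max_{\mathbb X\times\mathbb U}\ell+(1-\varsigma)\bar V\le(1-\varsigma/2)\bar V,$$
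regardless of $\beta'$.

(c) The modified $f$ is bounded, and the modified $\psi$ is Lipschitz. Each component of $\psi(\xi_j)$ therefore changes by at most $K'h$ per step, with $K'>0$ independent of $\beta'$ and $N$. Put $t_1\doteq\min\{T,\varsigma/(4K')\}$ and let $h\le t_1/4$.

Suppose that a component exceeds $-\varsigma/2$ at some node. Then it exceeds $-3\varsigma/4$ at no fewer than $t_1/(2h)$ nodes $j<N$, so $J\ge\beta'(\varsigma/4)^3t_1/2$. Choose $\beta'$ such that this number exceeds $\bar V$. Then
$$J(x,\mathbf u)\le\bar V\quad\Longrightarrow\quad\psi(\xi_j)\le-\varsigma/2\ \ \forall j\quad\text{and}\quad V_{\rm f}(\xi_N)\le\tau.\tag{24}$$

(d) Since $\mathbb U$ is compact, part 3 of Theorem 2 places the initialization in $\Sigma$ for small $\vartheta$. The modified closed loop thus converges exponentially, and (24) applies to $\bar{\mathbf u}$ in every outer iteration.

In particular, $\psi(x(n))\le-\varsigma/2$. The plant moves by at most $\sqrt\varepsilon$ between samples, so it stays in $\mathbb X$ for small $\vartheta$. By claim 2 of Theorem 1, every $\chi_i$ equals one near every linearization point. Hence the original and the modified closed loops coincide. The same claim shows that the linearized state constraints hold strictly at every QP solution. These solutions are unique, so adding the constraints leaves them unchanged. ∎
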